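\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}

\title{The order of the limiting power gain of the Kolmogorov test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent Keywords: Kolmogorov test, power function, uniform consistency, Anderson inequality.

\begin{abstract}
We determine how far the limiting power of the two-sided Kolmogorov test exceeds its level, for every bounded left-continuous shift of the Brownian bridge and up to factors depending only on the level. The answer involves three explicit terms: a truncated Sobolev energy of order $1/4$, a defect of $1/2$-H\"older continuity, and a Kolmogorov--Petrovskii integral. For samples of size $n$ the bounds hold for all distributions on $[0,1]$, with errors $O(n^{-1/2}\log n)$ in the power and in the critical value. Against shifts of norm $a\le1$ in $\mathbb L_p$ on an inner interval, the smallest limiting gain has order $a^2$ for $p\le4$, order $a^{3p/(p+2)}$ for $p>4$, and order $a^3$ for the supremum norm. The proof rests on an exact variational formula for smooth shifts.
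\end{abstract}

\section{Introduction}
Suppose that $X_1,\ldots,X_n$ are independent observations whose distribution function $F$ belongs to the set $\Im$ of all distribution functions on $[0,1]$. We test
$$
\mathbb H_0: F=F_0,\qquad F_0(x)=x .
$$
Put $T(F)=\sup_{0\le x\le1}|F(x)-x|$, and let $\hat F_n$ be the empirical distribution function. The Kolmogorov test $K_n$ with critical value $c>0$ rejects when $\sqrt n\,T(\hat F_n)>c$. We study its \emph{gain}
$$
g_n(F)=1-\alpha(K_n)-\beta(K_n,F),
$$
where $\alpha(K_n)$ and $\beta(K_n,F)$ are the probabilities of errors of types I and II. Uniform consistency on sets of alternatives $\Upsilon_n$, in the sense of Ermakov \cite{er1,er2}, means that the gain is asymptotically bounded away from zero on $\Upsilon_n$.

For several tests of quadratic type, this property is decided by the distance that generates the test \cite{er1}. For the Kolmogorov test it is not: by Massey's example \cite{massey}, the gain can tend to zero while $\sqrt n\,T(F)$ does not. Ermakov \cite{er2} obtained uniform consistency on the sets
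\begin{equation}\label{ups}
\Upsilon_n(e_1,e_2,a)=\Bigl\{F\in\Im:\ \sqrt n\sup_{e_1\le x\le e_2}|F(x)-x|>a\Bigr\},\qquad 0<e_1<e_2<1,
\end{equation}
for fixed $a$ and under an additional regularity restriction on $F$. His proof combines compactness with a strict form of Anderson's inequality \cite{and}, and gives no value for the gain.

The limiting power is a boundary crossing probability for a shifted Brownian bridge \cite{chib,durb}. Milbrodt and Strasser \cite{ms} and Janssen \cite{ja95} studied its second derivative at the hypothesis along fixed directions. Janssen \cite{ja00} showed that the power of any test is nearly flat on balls of alternatives outside finitely many directions, and Ingster \cite{ing} studied consistency on smoothness classes. On the side of Anderson's inequality, strictness is treated in \cite{lrz}. Quantitative versions for uniformly convex norms are discussed in \cite{kb}; the supremum norm is not of this kind.

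We answer the following question.

\smallskip
{\sl Which explicit functional of the alternative gives the size of the gain, simultaneously for all alternatives?}
\smallskip

Theorem \ref{main} gives such a functional for the limiting gain, up to factors depending only on $c$. The shift has only to be bounded and left-continuous. It may have any number of scales, and it may be concentrated at the ends of the interval. Theorem \ref{fin} transfers the result to all $F\in\Im$, with errors $O(n^{-1/2}\log n)$ in the gain and in $c$. Theorem \ref{lp} finds the smallest gain under separation in $\mathbb L_p(e_1,e_2)$. In particular, on the sets (\ref{ups}) it has order $a^3$ for $Cn^{-1/6}\log^{1/3}n\le a\le 1$. Theorem \ref{wav} shows that the gain depends on the positions of the wavelet coefficients of the density, and not only on their sizes.

The main tool is Theorem \ref{var}. For smooth shifts it writes the deficit in Anderson's inequality as the minimum of a sum of three nonnegative terms. It starts from the known description of Schr\"odinger bridges by kinetic energy and Fisher information (see \cite{cgp}). We expand this action along monotone rearrangements, as in the theory of displacement convexity \cite{mc,cs}. The extension of boundary values in Proposition \ref{up} is of the Dahlberg--Kenig--Stein type (see \cite{hl}). Lemma \ref{kp} is a version of the classical second moment argument for the Kolmogorov--Petrovskii test \cite{pet,erd}.

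Section \ref{def} contains the definitions. Section \ref{df} treats alternatives given by distribution functions, and Section \ref{dens} treats alternatives given by densities. All proofs are in the Appendix.

We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Unless stated otherwise, constants depend only on $c$, and they can be chosen uniformly for $c$ in a compact subset of $(0,\infty)$. The minimum is denoted by $\wedge$, the supremum norm on $(0,1)$ by $\|\cdot\|$, the density of $N(0,t)$ by $\varphi_t$, and the standard normal tail by $\bar\Phi$.

\section{Main definitions}\label{def}
\subsection{Limiting gain}
Let $b$ be the Brownian bridge on $[0,1]$, and let $\mathbb D$ be the set of bounded left-continuous functions on $(0,1)$. For $u\in\mathbb D$ put
$$
p_c(u)=\PP(\|b+u\|\le c),\qquad \Delta_c(u)=p_c(0)-p_c(u),\qquad \Lambda_c(u)=\log\frac{p_c(0)}{p_c(u)} .
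$$
We call $\Delta_c(u)$ the \emph{limiting gain}. The shift attached to $F\in\Im$ is
\begin{equation}\label{shift}
u(t)=\sqrt n\,(t-F^{-1}(t)),\qquad F^{-1}(t)=\inf\{x:F(x)\ge t\}.
\end{equation}
It belongs to $\mathbb D$, and $\|u\|=\sqrt n\,T(F)$. The index $c$ is omitted when it does not vary.

\subsection{The functional}
Put
$$
\sigma(t)=t(1-t),\qquad \omega=\sigma^{-3/2}e^{-c^2/(2\sigma)},\qquad N(t)=\{s:|s-t|<\sigma^2(t)\}.
$$
The \emph{quadratic part} is
$$
E_1(u)=\int_0^1\omega(t)\left\{\frac{u^2(t)\wedge\sigma^2(t)}{\sigma(t)}+\int_{N(t)}\frac{(u(s)-u(t))^2\wedge|s-t|}{|s-t|^{3/2}}\,ds\right\}dt .
$$
The \emph{rough part} is
$$
E_2(u)=\int_0^1\omega R_u\,dt,\qquad R_u(t)=\sigma(t)\wedge\sup_{s\in N(t)}\bigl(|u(s)-u(t)|-|s-t|^{1/2}\bigr).
$$
For $0<t\le1/2$ let
$$
a_u(t)=c\wedge\sup\{|u(s)|:\ t\le s\le1/2,\ |u(s)|>\sigma(s)\},\qquad \sup\emptyset=0,
$$
$$
I(u)=\int_0^{1/2}a_u(t)\,\frac{c-a_u(t)+\sqrt t}{t^{3/2}}\,\exp\Bigl\{-\frac{(c-a_u(t))^2}{2t}\Bigr\}dt .
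$$
The \emph{tail part} is $E_3(u)=I(u)+I(u(1-\cdot))$. Finally,
$$
\cE_c(u)=1\wedge\bigl(E_1(u)+E_2(u)+E_3(u)\bigr).
$$

\section{Gain for alternatives given by distribution functions}\label{df}
\begin{theorem}\label{main}
For each $c>0$ there is $C$ such that
$$
C^{-1}\cE_c(u)\le\Delta_c(u)\le C\,\cE_c(u)\qquad\text{for all }u\in\mathbb D .
$$
One constant $C$ serves for all $c$ in a compact subset of $(0,\infty)$.
\end{theorem}

Each of the three parts is needed. If $|u|\le\sigma$ and $|u(s)-u(t)|\le|s-t|^{1/2}$, then $E_2=E_3=0$ and the truncations in $E_1$ are inactive. The gain is then comparable to the square of a weighted norm in the Sobolev space $H^{1/4}$. For an inner spike of small height $h$ and width tending to zero, $E_1\to0$ while $E_2\asymp h^3$. For $u=c\mathbf 1_{(0,\delta]}$ and $\delta\to0$, we have $E_1+E_2\to0$ while $E_3=\infty$.

\begin{theorem}\label{fin}
Let $\delta_n=C_0n^{-1/2}\log n$, with a suitable absolute constant $C_0$. For $n\ge n_0(c)$, every $F\in\Im$ and its shift (\ref{shift}) satisfy
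$$
C^{-1}\cE_{c+\delta_n}(u)-C\delta_n\le g_n(F)\le C\,\cE_{c-\delta_n}(u)+C\delta_n .
$$
If $\sqrt n\,T(F)\le c-\eta$ with $\eta>0$, then also $|g_n(F)-\Delta_c(u)|\le C(c,\eta)\delta_n$.
\end{theorem}

\begin{theorem}\label{lp}
Fix $0<e_1<e_2<1$ and $1\le p\le\infty$. With constants depending on $c,e_1,e_2,p$, the following statements hold.

{\it i.} For $0<a\le1$,
$$
\inf\bigl\{\Delta_c(u):u\in\mathbb D,\ \|u\|_{\mathbb L_p(e_1,e_2)}\ge a\bigr\}\asymp
\begin{cases}a^2,&p\le4,\\ a^{3p/(p+2)},&4<p<\infty,\\ a^3,&p=\infty.\end{cases}
$$

{\it ii.} For sufficiently large $n$ and $C\delta_n^{1/3}\le a\le1$,
$$
\inf\{g_n(F):F\in\Upsilon_n(e_1,e_2,a)\}\asymp a^3 .
$$
\end{theorem}

We now state the variational formula. Let $q(t,x)$ be the density at time $t$ of a Wiener process started at zero and killed on leaving $(-c,c)$. Put
$$
\rho=\frac{q(t,x)q(1-t,x)}{q(1,0)},\qquad \nu=\frac12\,\partial_x\log\frac{q(1-t,x)}{q(t,x)},\qquad \Pi=-\frac14\,\rho\,\partial_x^2\log\rho ,
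$$
and $D=\partial_t+\nu\partial_x$. The function $\rho(t,\cdot)$ is the density of $b(t)$ given $\|b\|\le c$. By Lemma \ref{flat} below, $\Pi>0$.

A smooth function $Z$ on $(0,1)\times[-c,c]$ is \emph{admissible for} $u$ if
$$
Z_x>-1,\qquad Z(t,\pm c)=-u(t),\qquad \int Z^2\rho\,dx=o(\sigma(t))\quad\text{as }t\to0,1 .
$$
For such $Z$ put $\zeta=Z_x/(1+Z_x)$ and
$$
\cA(Z)=\int_0^1\!\!\int_{-c}^c\left\{\frac12\rho\,(DZ)^2+\frac{((\rho\zeta)_x)^2}{8\rho}+\Pi\,\frac{Z_x^2}{1+Z_x}\right\}dx\,dt .
$$

\begin{theorem}\label{var}
If $u$ is smooth and has compact support in $(0,1)$, then $\Lambda_c(u)=\min\cA(Z)$, where the minimum is over all $Z$ admissible for $u$.
\end{theorem}

\section{Gain for alternatives given by densities}\label{dens}
In \cite{er2}, consistency is described through the largest wavelet coefficient at the critical resolution. Here we consider one resolution level and allow the coefficients to be much smaller.

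Let $\phi\ne0$ be a function in $\mathbb L_\infty$ with support in $[0,1]$ and zero integral. Put $\phi_{ji}(x)=2^{j/2}\phi(2^jx-i)$. Let $F$ have density $1+f$, where
$$
f=\theta\sum_{i\in S}\pm\phi_{ji},\qquad \|f\|_\infty\le1/2,\qquad \theta\neq0,\quad S\ne\emptyset,
$$
and the signs are arbitrary. Put $h=\sqrt n\,T(F)$, which is a constant multiple of $\sqrt n\,|\theta|2^{-j/2}$. Let $\mathcal N(\delta)$ be the least number of intervals of length $\delta$ that cover $2^{-j}S$.

\begin{theorem}\label{wav}
Suppose that $h\le c/2$, that $j\ge j_0(e_1,e_2)$, and that the intervals $2^{-j}[i,i+1]$, $i\in S$, lie in $[e_1,e_2]\subset(0,1)$. Then $g_n(F)=\Delta_c(u)+O(\delta_n)$ and
$$
\Delta_c(u)\asymp\begin{cases}|S|\,h^2\,2^{-j/2},&h\le2^{-j/2},\\ h^3\,\mathcal N(h^2),&h>2^{-j/2}.\end{cases}
$$
The constants depend on $c,e_1,e_2,\phi$.
\end{theorem}

In the first case the gain has order $n\|f\|_2^2\,2^{-3j/2}$. In the second case, coefficients located within distance $h^2$ of each other count as one.

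\section{Appendix}
\subsection{Preliminary estimates}
Gaussian measures are log-concave \cite{bor}, so $p_c(u)$ is log-concave in $(c,u)$. Hence $\Lambda$ is convex. It is also even, and therefore nonnegative. Moreover $\Delta\asymp1\wedge\Lambda$.

If $s\in N(t)$, then $|\sigma(s)-\sigma(t)|\le\sigma^2(t)\le\sigma(t)/4$. Thus $\sigma(s)\asymp\sigma(t)$ and $\omega(s)\asymp\omega(t)$. The function $|x|\wedge h$ is subadditive in $x$, and $\int_0^\infty(h^2\wedge\tau)\tau^{-3/2}d\tau=4h$. These facts give
\begin{equation}\label{e1}
E_1(u+u')\le2E_1(u)+2E_1(u'),\qquad E_1(u)\lesssim\int\omega|u|\,dt .
\end{equation}

We use the Vitali lemma in the following form. A family of nondegenerate intervals of bounded length has a disjoint subfamily such that each member meets a selected interval of at least half its length. The member then lies in the fivefold enlargement of that interval.

Throughout, $r=c-|x|$ and $\kappa(t,x)=q(t,x)/\varphi_t(x)$.

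\begin{lemma}\label{flat}
{\it i.} For $0<t\le1$ we have $\kappa\asymp1\wedge(r/t)$. For $0<t<1$,
$$
|\nu|+|\partial_x\log\rho|\lesssim|x|/\sigma+1/r,\qquad \int\nu^2\rho\,dx\lesssim1/\sigma .
$$

{\it ii.} If $r\le c\sigma$, then $\rho\asymp\omega r^2$ and $\Pi\lesssim\omega$.

{\it iii.} For all $|x|\le c$ we have $\Pi\gtrsim\omega\,(1+r/\sigma)^2$.
\end{lemma}

\begin{proof}
The method of images gives $q(t,c-r)=r\,t^{-3/2}e^{-c^2/(2t)}H(t,r/t)$, where
$$
H(t,y)=\sqrt{2/\pi}\,e^{-ty^2/2}\sum_{k\ge0}(-1)^ke^{-(c_k^2-c^2)/(2t)}\,\frac{\sinh(c_ky)}{y},\qquad c_k=(2k+1)c .
$$
The function $H$ and its derivatives in $y$ extend continuously to $[0,1]\times[0,c]$. It is positive there: at $t=0$ only the term $k=0$ remains, and at $y=0$, $t>0$ the Hopf lemma applies. Hence, for $r\le ct$,
\begin{equation}\label{qq}
q\asymp r\,t^{-3/2}e^{-c^2/(2t)},\qquad \kappa\asymp r/t,\qquad -\partial_x^2\log q=r^{-2}+O(t^{-2}).
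\end{equation}
Applying this at times $t$ and $1-t$ proves {\it ii}.

The number $\kappa(t,x)$ is the probability that a Brownian bridge from $(0,0)$ to $(t,x)$ stays in $[-c,c]$. So $\kappa$ is even and log-concave in $x$, nondecreasing in $r$, and at most one. This proves $\kappa\asymp1\wedge(r/t)$. Comparing the values of the concave function $\log\kappa$ at $r/2$ and $r$ gives $|\partial_x\log\kappa|\lesssim1/r$. The rest of {\it i} follows, because
$$
\rho=\varphi_\sigma(x)\,\kappa(t,x)\,\kappa(1-t,x)/p(0)\lesssim\varphi_\sigma(x)\,(1\wedge(r^2/\sigma)).
$$

For {\it iii} we may assume $t\le1/2$. Log-concavity of $\kappa$ gives $-\partial_x^2\log q\ge1$ at both times $t$ and $1-t$. Together with (\ref{qq}), it gives $-\partial_x^2\log q(1-t,x)\gtrsim r^{-2}$ for all $x$. Thus $\Pi\gtrsim\rho/r^2$, which suffices if $r\le c\sigma$. If $r>c\sigma$, monotonicity of $\rho/\varphi_\sigma$ in $r$ yields
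$$
\rho\gtrsim\omega\sigma^2e^{(c^2-x^2)/(2\sigma)}\ge\omega\sigma^2e^{cr/(2\sigma)},
$$
and {\it iii} follows again.
\end{proof}

\subsection{Proof of Theorem \ref{var}}
Let $q^+(t,x)$ be the density of a Wiener process started at $(0,0)$ and killed on leaving $\{|x+u(t)|<c\}$. Let $q^-$ be the corresponding density for the process run backwards from $(1,0)$. Then $q^\pm_t=\pm\frac12q^\pm_{xx}$ and
$$
\int q^+q^-dx=q^-(0,0)=q^+(1,0)=p(u)/\sqrt{2\pi}.
$$
By parabolic boundary regularity and the Hopf lemma \cite{fr}, both functions are smooth up to the lateral boundary, away from their initial times, and vanish there to exactly first order. Put
$$
\rho^u=\frac{q^+q^-}{q^-(0,0)},\qquad S=\frac12\log\frac{q^-}{q^+},\qquad \nu^u=S_x,\qquad\gamma^u=\frac12\,\partial_x\log\rho^u .
$$
The function $S$ is smooth up to the lateral boundary, and the heat equations give
\begin{equation}\label{hj}
\rho^u_t+(\rho^u\nu^u)_x=0,\qquad S_t=-\tfrac12\bigl(\gamma^u_x+(\gamma^u)^2+(\nu^u)^2\bigr).
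\end{equation}
For $u=0$ we write $\rho,\nu,\gamma$. Then $\Pi=-\frac12\rho\gamma_x$ is smooth up to the boundary. From (\ref{hj}) we get, for smooth $G$,
\begin{equation}\label{eul}
\rho\,D\nu=\Pi_x,\qquad \frac d{dt}\int G\rho\,dx=\int(DG)\rho\,dx .
\end{equation}

Let $Z$ be admissible and $Y=x+Z$. Define $\tilde\rho$, $\tilde\nu$ and $\tilde\gamma$ on the shifted interval by
$$
\tilde\rho(t,Y)=\rho/Y_x,\qquad \tilde\nu(t,Y)=DY,\qquad \tilde\gamma=\tfrac12\partial_x\log\tilde\rho .
$$
Put $L_Z(t)=\frac12\int(\tilde\nu^2+\tilde\gamma^2)\tilde\rho\,dx$ and $L_0(t)=\frac12\int(\nu^2+\gamma^2)\rho\,dx$. We compute $L_Z$ in two ways.

First apply (\ref{eul}) to $G=S(t,Y)$ and use (\ref{hj}). Since $\gamma^u\tilde\rho$ vanishes on the boundary, $-\frac12\int\gamma^u_x\tilde\rho=\int\gamma^u\tilde\gamma\tilde\rho$. Completing squares, we obtain
\begin{equation}\label{id1}
\frac d{dt}\int S\tilde\rho\,dx=L_Z-d_Z,\qquad d_Z=\frac12\int\bigl\{(\tilde\nu-\nu^u)^2+(\tilde\gamma-\gamma^u)^2\bigr\}\tilde\rho\,dx .
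\end{equation}

Next, $DY=\nu+DZ$ and $\rho/Y_x=\rho-\rho\zeta$. A change of variables gives
$$
L_Z=\frac12\int\rho\,(\nu+DZ)^2dx+\int\frac{(\rho_x-(\rho\zeta)_x)^2}{8\rho}\,dx .
$$
By (\ref{eul}) and integration by parts, the two cross terms are
$$
\int\rho\nu\,DZ=\frac d{dt}\int\rho\nu Z+\int\Pi Z_x,\qquad -\frac12\int\gamma\,(\rho\zeta)_x=-\int\Pi\zeta .
$$
The boundary terms vanish because $\Pi$ is even, $Z(t,c)=Z(t,-c)$, and $\rho_x(t,\pm c)=0$. Since $Z_x-\zeta=Z_x^2/(1+Z_x)$, we get
\begin{equation}\label{id2}
L_Z-L_0=\frac d{dt}\int\rho\nu Z\,dx+A_Z(t),
\end{equation}
where $A_Z(t)$ is the inner integral in the definition of $\cA(Z)$.

It remains to examine $t\to0$ and $t\to1$. By Lemma \ref{flat} and admissibility, $\int\rho\nu Z\to0$. For small $t$ we have $q^+=q$, so
$$
S=\frac{x^2}{4t}+\frac14\log(2\pi t)+\frac12\log\frac{q^-}{\kappa}.
$$
With constants depending on $u$, we have $q^-/\kappa\asymp\max(r,t)$. Hence the last term is $O(\log(1/t))$. It tends to $\frac12\log q^-(0,0)$ as $(t,x)\to(0,0)$. The ratios $\rho/\varphi_t$ and $\rho^u/\varphi_t$ are bounded and tend to one as $(t,x)\to(0,0)$. Thus $\rho$ has second moment $t(1+o(1))$, and by admissibility so has $\tilde\rho$. By the Chebyshev inequality,
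$$
\int S\tilde\rho\,dx=\tfrac14+\tfrac14\log t+\tfrac12\log p(u)+o(1).
$$
At time $1-t$ the same formula holds with the opposite sign. Subtract from (\ref{id1}) its version for $u=0$, $Z=0$, and integrate using (\ref{id2}). This gives
$$
\cA(Z)=\Lambda(u)+\int_0^1d_Z\,dt\ \ge\Lambda(u).
$$

For equality, let $Y(t,\cdot)$ be the increasing map that carries $\rho$ to $\rho^u$. Near a boundary point, the cube roots of the tail masses of $\rho$ and $\rho^u$ are smooth and have nonzero derivatives in $x$. So $Y$ is smooth and $Y_x>0$ up to the boundary. After scaling by $\sqrt\sigma$, both laws converge to $N(0,1)$ together with their second moments as $t\to0,1$. Therefore $\int(Y-x)^2\rho=o(\sigma)$, and $Z=Y-x$ is admissible.

For this $Z$ we have $\tilde\rho=\rho^u$. The functions $\tilde\rho\tilde\nu$ and $\rho^u\nu^u$ have the same derivative $-\rho^u_t$ in $x$ and vanish on the boundary. Hence $d_Z=0$. \qed

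\subsection{Lower bound by the quadratic and rough parts}
Put $\Psi(z)=z^2\wedge|z|$. We need a nonlinear trace inequality.

\begin{lemma}\label{trace}
Let $J$ be a closed interval of length $L^2$. Let $z(t,y)$ be smooth on $J\times[0,L]$, with $z_y\le K$ for some $K\ge 0$. Put $g(t)=z(t,0)$. Then
\begin{multline*}
\int_J\!\int_J\frac{(g(s)-g(t))^2\wedge|s-t|}{|s-t|^{3/2}}\,ds\,dt+\int_JL\wedge\sup_{s\in J}\bigl(g(t)-g(s)-|s-t|^{1/2}\bigr)dt\\
\le C(K)\int_J\!\int_0^L\bigl\{y^2z_t^2+\Psi(z_y)\bigr\}dy\,dt .
\end{multline*}
\end{lemma}

\begin{proof}
For $0<h\le L$ let $z^h(t)$ be the mean of $z(t,\cdot)$ over $[h/2,h]$. Put
$$
A(t,h)=\int_0^h|z_y|\mathbf 1_{|z_y|\le1}dy,\quad B(t)=\int_0^L|z_y|\mathbf 1_{|z_y|>1}dy,\quad k(t,h)=\int_{h/2}^hy^2z_t^2dy .
$$
Then
\begin{equation}\label{tr}
|g(t)-z^h(t)|\le A(t,h)+B(t),\qquad |z^h(s)-z^h(t)|^2\le\frac{8|s-t|}{h^3}\Bigl|\int_t^sk(\tau,h)\,d\tau\Bigr| .
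\end{equation}

In the first integral of the lemma put $s=t+h^2$, so that $|s-t|^{-3/2}ds=2h^{-2}dh$. The Hardy inequality gives $\int A^2h^{-2}dh\le4\int\Psi(z_y)dy$. Also $\int(B^2\wedge h^2)h^{-2}dh\le2B\le2\int\Psi(z_y)dy$. Finally,
$$
\iint|z^h(t+h^2)-z^h(t)|^2\,dt\,\frac{dh}{h^2}\le8\iint k(t,h)\,dt\,\frac{dh}h\le8\iint y^2z_t^2\,dy\,dt .
$$
This bounds the first integral.

For the second, put $\vartheta=1/(2K+2)$, $\eta=\vartheta^3/32$ and $k(t)=\int_0^Ly^2z_t^2dy$. Call the interval $[t-h^2,t+h^2]$, with $t\in J$ and $h\le L$, \emph{bad} if the integral of $k$ over its intersection with $J$ exceeds $\eta h^3$. Let $\ell(t)$ be the supremum of $h$ over the bad intervals centred at $t$. Select disjoint bad intervals of radii $h_i^2$ by the Vitali lemma. Then
$$
\int_J\ell\,dt\le10\sqrt2\sum_ih_i^3\le\frac{10\sqrt2}\eta\int_Jk\,dt .
$$
Let $\ell(t)<h\le L$ and $|s-t|\le h^2$. The assumption on $z_y$ gives $g(s)\ge z^{\vartheta h}(s)-K\vartheta h$. By (\ref{tr}),
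$$
g(t)-g(s)\le B(t)+(K+1)\vartheta h+(8\eta\vartheta^{-3})^{1/2}h=B(t)+h .
$$
Hence the second integrand is at most $B(t)+\ell(t)$. This also holds when $\ell(t)=L$.
\end{proof}

\begin{proposition}\label{low}
For all $u\in\mathbb D$ we have $E_1(u)+E_2(u)\lesssim\Lambda(u)$.
\end{proposition}

\begin{proof}
First let $u$ be smooth with compact support, and let $Z$ attain the minimum in Theorem \ref{var}. Since $z^2/(1+z)\ge\Psi(z)/2$ for $z>-1$,
\begin{equation}\label{en}
\iint\bigl\{\rho\,(DZ)^2+\Pi\,\Psi(Z_x)\bigr\}dx\,dt\le2\Lambda(u).
\end{equation}

Put $M(t)=\int Z\rho\,dx$ and $e(t)=\int\Pi\,\Psi(Z_x)dx$. We have $M(0+)=0$, so (\ref{eul}) and (\ref{en}) give $M^2\le2\Lambda(u)$. Also $|u|\le|M|+A_1+A_2$, where $A_1$ and $A_2$ are the integrals of $|Z_x|$ in $x$ over $\{|Z_x|\le1\}$ and $\{|Z_x|>1\}$. By Lemma \ref{flat}, {\it iii},
$$
A_1^2\le e\int\Pi^{-1}dx\lesssim e\sigma/\omega,\qquad A_2\lesssim e/\omega .
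$$
Since $u^2\wedge\sigma^2\lesssim M^2+A_1^2+\sigma A_2$, the first term of $E_1(u)$ is $\lesssim\Lambda(u)$.

Now consider the intervals
$$
J_j=\bigl\{t:\ |(1-t)^{-1}-t^{-1}-j|\le3\bigr\},\qquad j\in\mathbb Z .
$$
They have bounded overlap, and each $N(t)$ lies in one of them. On such an interval $J$ the function $1/\sigma$ varies by at most $6$. Thus $\sigma^2\asymp|J|$ on $J$, and $\omega$ is comparable to a constant $\omega_J$.

On $J$ replace $x$ by the coordinate $y=C_1(\omega_J^{-1}\int_x^c\rho)^{1/3}$. By (\ref{hj}), $Dy=0$. By Lemma \ref{flat}, {\it ii}, we have $y\asymp r$ and $-y_x\asymp1$ in the layer $0\le c-x\le c\sigma$. If $C_1$ is large, this layer contains the rectangle $t\in J$, $0\le y\le|J|^{1/2}$.

The function $z(t,y)=Z(t,x)$ satisfies $z_t=DZ$ and $z(t,0)=-u(t)$. Since $Z_x>-1$, it also satisfies $z_y=Z_x/y_x\le K$ for a constant $K$. Moreover, $\omega_J\iint\{y^2z_t^2+\Psi(z_y)\}$ is at most a constant times the part of the integral (\ref{en}) over $t\in J$. The same holds for $-Z(t,-x)$, whose boundary value is $u$. Apply Lemma \ref{trace} to both functions and sum over $J$. This bounds the second term of $E_1$ and also $E_2$.

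For general $u\in\mathbb D$, average $u$ over $[t-1/k,t]$ with a smooth kernel. Multiply the result by a smooth cutoff with values in $[0,1]$, supported in $(1/k,1-1/k)$ and equal to one on $[2/k,1-2/k]$. The functions $u_k$ so obtained converge to $u$ pointwise. For $0<\lambda<1$, continuity of $b$ gives $\limsup\|b+\lambda u_k\|\le\|b+\lambda u\|$. By log-concavity,
$$
\liminf_k p(\lambda u_k)\ge\PP(\|b+\lambda u\|<c)\ge p(u)^\lambda\,\PP(\|b\|<c)^{1-\lambda}\ge p(u).
$$
By the Fatou lemma, $E_1$ and $E_2$ are lower semicontinuous under pointwise convergence. Let $k\to\infty$ and then $\lambda\to1$.
\end{proof}

\subsection{Upper bound for small shifts}
Let $u\in\mathbb D$ and $|u|\le\eps\sigma$, where $\eps\le1/4$. Put
$$
\bar u(t)=\sup_s\bigl(u(s)-|s-t|^{1/2}\bigr),\qquad \underline u(t)=\inf_s\bigl(u(s)+|s-t|^{1/2}\bigr),\qquad w=\bar u-\underline u .
$$
Both envelopes are $1/2$-H\"older with constant one, and $-\eps\sigma\le\underline u\le u\le\bar u\le\eps\sigma$. If $s\notin N(t)$, then $|u(s)-u(t)|\le\eps(2\sigma(t)+|s-t|)\le|s-t|^{1/2}$. Hence $w\le2R_u$, and (\ref{e1}) gives
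\begin{equation}\label{env}
E_1(\bar u)+\int\omega w\,dt\lesssim E_1(u)+E_2(u).
\end{equation}

\begin{proposition}\label{up}
There is $\eps=\eps(c)$, $0<\eps\le\min(1/4,c/2)$, such that $\Delta(u)\lesssim E_1(u)+E_2(u)$ for all $u\in\mathbb D$ with $|u|\le\eps\sigma$.
\end{proposition}

\begin{proof}
By convexity, $2\Lambda(u)\le\Lambda(2\bar u)+\Lambda(2u-2\bar u)$. In view of (\ref{env}), it suffices to show that
$$
\Lambda(2\bar u)\lesssim E_1(\bar u),\qquad \Delta(2u-2\bar u)\lesssim\int\omega w\,dt .
$$

\emph{First inequality.} Mollifying $\operatorname{sign}(\bar u)(|\bar u|-\delta)_+$, we approximate $\bar u$ uniformly by smooth functions $v$ of compact support, with $|v|\le\eps\sigma$ and H\"older constant at most one. Along this approximation $E_1(v)\to E_1(\bar u)$ by dominated convergence, and $p(2\bar u)\ge\limsup p(2v)$. So it is enough to consider such $v$. For them the truncations in $E_1$ are inactive.

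Let $\eta$ be a smooth probability density with support in $(-1,1)$. Let $\chi$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[c/2,\infty)$. For $0<\vartheta\le1/c$ put
$$
V(t,r)=\int v(t+\vartheta^2r^2\tau)\,\eta(\tau)\,d\tau,\qquad Z(t,x)=-2\chi(r/\sigma(t))\,V(t,r),
$$
$$
\mu^2(t,r)=(\vartheta r)^{-2}\int_{|s-t|<\vartheta^2r^2}(v(s)-v(t))^2ds .
$$
Only $r\le c\sigma/2$ matters, and then only points $s\in N(t)$ occur. We have $\mu\le\vartheta r$. Derivatives of the averaging kernel have zero integral, so
$$
|V-v(t)|+r|V_r|+r^2|V_{rr}|+\vartheta^2r^2|V_t|\le C(\eta)\,\mu .
$$
In particular $|Z_x|\le C(\vartheta+\eps)$. Fix $\vartheta$ and $\eps$ so that $|Z_x|\le1/2$. The function $Z$ vanishes for $t$ near $0$ and $1$, so it is admissible for $2v$. By Lemma \ref{flat}, the integrand of $\cA(Z)$ is at most a constant times
$$
\omega\,(r^2Z_t^2+r^2Z_{xx}^2+Z_x^2)\lesssim\omega\,\bigl(\mu^2/r^2+v^2(t)/\sigma^2\bigr)\mathbf 1_{r\le c\sigma/2}.
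$$
By the Fubini theorem,
$$
\int_0^{c\sigma/2}\mu^2r^{-2}dr\lesssim\int_{N(t)}(v(s)-v(t))^2|s-t|^{-3/2}ds .
$$
Theorem \ref{var} now gives $\Lambda(2v)\le\cA(Z)\lesssim E_1(v)$.

\emph{Second inequality.} Its left side is at most
$$
\PP\bigl(\|b\|\le c,\ |b(t)|>c-2w(t)\text{ for some }t\bigr).
$$
To each $t$ with $h=w(t)>0$ attach the interval with centre $t$ and radius $h^2/80$. On its fivefold enlargement $[s_1,s_2]$ we have $h/2\le w\le3h/2$. The integral of $\omega w$ over the interval is therefore $\gtrsim\omega(t)h^3$. By the Vitali lemma and symmetry, it suffices to prove
\begin{equation}\label{touch}
\PP\Bigl(\max_{[0,1]}b\le c,\ \max_{[s_1,s_2]}b>c-3h\Bigr)\lesssim\omega(t)h^3 .
\end{equation}

Write $b(s_i)=c-hy_i$ and $\sigma=\sigma(t)$. Since $h\le\sigma/2$ and $s_2-s_1=h^2/8$, the density of $(y_1,y_2)$ on $[0,\infty)^2$ is
$$
\lesssim h\,\sigma^{-1/2}e^{-c^2/(2\sigma)}\exp\{C(y_1+y_2)-4(y_1-y_2)^2\}.
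$$
Given $y_1,y_2$, the three pieces of $b$ are independent bridges. By the reflection principle, the conditional probability of the event in (\ref{touch}) is at most
$$
\frac{2chy_1}{s_1}\cdot\frac{2chy_2}{1-s_2}\,\exp\{-16(y_1-3)_+(y_2-3)_+\}.
$$
Integrating the product proves (\ref{touch}).
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Let $W$ be the Wiener process.

\begin{lemma}\label{kp}
For a measurable set $G\subset(0,\infty)$ and a measurable function $\xi\ge1$,
$$
\PP\bigl(W(t)>\xi(t)\sqrt t\text{ for some }t\in G\bigr)\gtrsim1\wedge\int_G\xi e^{-\xi^2/2}\,\frac{dt}t .
$$
\end{lemma}

\begin{proof}
Shrinking $G$, we may assume that the integral is at most one. It is comparable to $\EE X$, where $X=\int_G\xi^2\mathbf 1_{W(t)>\xi\sqrt t}\,dt/t$. By the Cauchy--Schwarz inequality it suffices to show $\EE X^2\lesssim\EE X+(\EE X)^2$.

Take two times with $\xi=\xi(t)\le\xi'=\xi(t')$, and let $P$ be the probability that both levels are exceeded. The correlation is $\varrho=e^{-d/2}$, where $d=|\log(t'/t)|$. As $\bar\Phi(x)e^{x^2/2}$ decreases,
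$$
P\le\bar\Phi\Bigl(\frac{\xi+\xi'}{\sqrt{2+2\varrho}}\Bigr)\le\bar\Phi(\xi)\exp\Bigl\{-\frac{\xi'-\xi}2-\frac{\xi'^2(1-\varrho)}{16}\Bigr\}.
$$
If $d\le1$, this gives $\xi'^2P\lesssim\bar\Phi(\xi)\,\xi^2e^{-\xi^2d/48}$. If $d>1$ and $\varrho\xi'^2>1$, it gives $\xi'^2P\lesssim\bar\Phi(\xi)\varrho$. Both bounds have integral $\lesssim\bar\Phi(\xi)$ in $d$, so these pairs contribute $\lesssim\EE X$.

For the remaining pairs, the joint density of the standardized variables is $\lesssim\exp\{-(x^2+y^2)/(2+2\varrho)\}$, and $\varrho\xi'^2\le1$. Hence $P\lesssim\bar\Phi(\xi)\bar\Phi(\xi')$, and they contribute $\lesssim(\EE X)^2$.
\end{proof}

Let $\eps$ be as in Proposition \ref{up}. We use three standard facts. First, for $t\le1/2$ the law of $b$ on $[0,t]$ has density $\varphi_{1-t}(W(t))/\varphi_1(0)$ with respect to the law of $W$. This density is at most $\sqrt2$, and it is $\gtrsim1$ when $|W(t)|\le c$. Second, the formula for crossing a straight line gives
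\begin{equation}\label{s1}
\PP\bigl(W(s)\le y+\eps s\text{ for }0\le s\le1/4\bigr)\lesssim y_+ .
\end{equation}
Third, for $t\le1/4$ and $|x|\le c-t$,
\begin{equation}\label{s2}
\PP\bigl(|b(s)|\le c-\eps s\text{ for }t\le s\le1\mid b(t)=x\bigr)\gtrsim c-|x| .
\end{equation}
Indeed, a comparison of means and covariances shows that $b(s)/(c-\eps s)$ is conditionally a Brownian bridge in the time $\int_t^s(c-\eps\tau)^{-2}d\tau$. So (\ref{s2}) follows by scaling from the estimate of $\kappa$ in Lemma \ref{flat}.

\medskip
\emph{Reduction.} Put $m=\omega\sigma^3$, with $m(0)=m(1)=0$. Let
$$
t_0=\sup\{t\le\tfrac12:|u(t)|>\eps\sigma(t)\},\qquad t_1=\inf\{t\ge\tfrac12:|u(t)|>\eps\sigma(t)\},
$$
with $t_0=0$ or $t_1=1$ if the set is empty. Put $\bar m=m(t_0)+m(t_1)$. If $|u(s)|>h=\eps\sigma(s)$, then every $t$ with $|t-s|<h^2/16$ has $|u(t)|\ge h/2$ or $R_u(t)\ge h/4$. With Proposition \ref{low}, this gives
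\begin{equation}\label{mm}
\bar m\lesssim1\wedge(E_1(u)+E_2(u))\lesssim\Delta(u).
\end{equation}

Fix a small constant $t_*\le\min(1/4,c/8)$. If $t_0>t_*$ or $t_1<1-t_*$, then (\ref{mm}) shows that $\cE(u)\asymp1\asymp\Delta(u)$. We assume from now on that this is not the case. Elementary estimates of Gaussian tails give
\begin{equation}\label{tail}
\int_0^t\omega\sigma\,ds\lesssim m(t)\quad(t\le\tfrac12),\qquad t_0\,\bar\Phi\bigl((c-4t_0)/\sqrt{t_0}\bigr)\lesssim m(t_0).
\end{equation}

Let $\tilde u=u\mathbf 1_{(t_0,t_1]}$. By left-continuity, $|\tilde u|\le\eps\sigma$. The integrands of $E_1$ and $E_2$ are always $\lesssim\omega\sigma$, and they coincide for $u$ and $\tilde u$ when $N(t)\subset(t_0,t_1]$. Hence
\begin{equation}\label{cut}
E_1(\tilde u)+E_2(\tilde u)\le E_1(u)+E_2(u)+C\bar m\lesssim E_1(u)+E_2(u).
\end{equation}
Below we treat the left end, with $t_0>0$. No continuity of $u$ is used there, so the right end is symmetric. We write $a=a_u$. This function is nonincreasing and vanishes for $t>t_0$.

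\medskip
\emph{Upper bound.} We have
$$
\Delta(u)\le\Delta(\tilde u)+\PP(\|b+\tilde u\|\le c<\|b+u\|).
$$
The first term is bounded by Proposition \ref{up} and (\ref{cut}). We may assume $I(u)<\infty$. On $(0,t_0]$ put $\bar a=\max(a,t_0)$ and $\psi=c-\bar a$. Finiteness of $I(u)$ implies that $a(t)<c$ for all $t>0$, and so $|u|\le\bar a$ on $(0,t_0]$. It also implies that $\psi(\delta)/\sqrt\delta\to\infty$ along some sequence $\delta\to0$. By symmetry and the comparison of $b$ with $W$, it suffices to bound, as $\delta\to0$, the probability of
$$
B_\delta=\{W(s)\ge\psi(s)\text{ for some }s\in[\delta,t_0];\ W(t)\le c+\eps t\text{ for }t\le1/2\}.
$$

Take a partition $\delta=s_0<\dots<s_k=t_0$, and let $\tau_i$ be the time at which $W$ first hits $\psi(s_i)$. These times are nondecreasing in $i$. On $B_\delta$ there is a least $i$ with $\tau_i\le s_{i+1}$. Hence either $\tau_0\le\delta$, or $s_i<\tau_i\le s_{i+1}$ for some $i$. Apply (\ref{s1}) after time $\tau_i$, with $y\le\bar a(s_i)+\eps t_0\le2\bar a(s_i)$. Use the density of $\tau_i$ and refine the partition. We obtain
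$$
\PP(B_\delta)\lesssim\bar\Phi\bigl(\psi(\delta)/\sqrt\delta\bigr)+\int_0^{t_0}\bar a\,\psi\,t^{-3/2}e^{-\psi^2/(2t)}dt .
$$
The first term tends to zero along our sequence. The integral over $\{\bar a=a\}$ is at most $I(u)$. The integral over $\{\bar a=t_0\}$ is $\lesssim\bar m$ by (\ref{tail}). Thus $\Delta(u)\lesssim\cE(u)$.

\medskip
\emph{Lower bound.} By (\ref{mm}), it remains to prove $1\wedge I(u)\lesssim\Delta(u)$. Let
$$
B=\{|b+u|\le c\text{ on }(t_0,t_1]\}.
$$
By (\ref{s1}), the reflection principle and (\ref{tail}),
$$
\PP\Bigl(B,\ \max_{[0,t_0]}|b|>c\Bigr)\lesssim\EE\Bigl[(c+\eps t_0-W(t_0))_+;\ \max_{[0,t_0]}W>c\Bigr]\lesssim t_0\bar\Phi(c/\sqrt{t_0})\lesssim\bar m .
$$
The same holds at the right end. Hence $\PP(B)\le p(\tilde u)+C\bar m\le p(0)+C\bar m$. Let $G$ be the event that $b(s)+u(s)>c$ for some $s\le t_0$. Then
$$
\PP(G\cap B)\le\PP(B)-p(u)\le\Delta(u)+C\bar m\lesssim\Delta(u).
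$$
The event in (\ref{s2}), with $t=t_0$, implies $B$. Therefore
\begin{equation}\label{cake}
\int_{t_0}^{c/2}\PP\bigl(G,\ |b(t_0)|\le c-\lambda\bigr)\,d\lambda\lesssim\Delta(u).
\end{equation}

The function $a$ is the maximum of the two functions obtained by replacing $|u|$ with $u$ and with $-u$ in its definition. So $I(u)$ is at most the sum of the two corresponding integrals. By symmetry we may suppose that $a$ is the first of these functions. Put
$$
\xi(t)=\max\Bigl(1,\frac{c-a(t)}{\sqrt t}\Bigr),\qquad\Gamma(\lambda)=\int_{\{a>2\lambda\}}\xi e^{-\xi^2/2}\,\frac{dt}t .
$$
The integrand of $I$ is comparable to $a\xi e^{-\xi^2/2}/t$. By (\ref{tail}), the set $\{a\le4t_0\}$ contributes $\lesssim\bar m$. Elsewhere $a\le4(a/2-t_0)$. Hence
\begin{equation}\label{ig}
I(u)\lesssim\bar m+\int_{t_0}^{c/2}\Gamma(\lambda)\,d\lambda .
\end{equation}

Fix $\lambda\in(t_0,c/2)$ with $\Gamma(\lambda)>0$. For a finite set $\mathcal S\subset\{s\le t_0:u(s)>2\lambda\}$, let $G_{\mathcal S}$ be the event that $W(s)>(c-u(s))_+$ for some $s\in\mathcal S$. We claim that $\mathcal S$ can be chosen so that
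$$
\PP(G_{\mathcal S})\gtrsim1\wedge\Gamma(\lambda).
$$
Apply Lemma \ref{kp} to $\{a>2\lambda\}$. Its event is a union of open subsets of $C[0,1]$, so finitely many times $t$ carry at least half of its probability. Stop at the first of these times with $W(t)>c-a(t)$. By the definition of $a$, there is $s\in[t,t_0]$ with $u(s)>2\lambda$ and $(c-u(s))_+<W(t)$. It can be selected measurably from a fixed countable set. With conditional probability at least $1/2$ we have $W(s)\ge W(t)$. Passing to a finite part of the countable set proves the claim.

Let $s^*=\max\mathcal S$. Since $s^*\le\lambda$,
$$
\PP(W(s^*)>c-2\lambda)\ge e^{c/4}\,\PP(W(s^*)>c-\lambda).
$$
The event on the left is contained in $G_{\mathcal S}$. Therefore
$$
\PP(G_{\mathcal S},\,W(t_0)\le c-\lambda)\ge\tfrac12\PP(G_{\mathcal S},\,W(s^*)\le c-\lambda)\ge\tfrac12(1-e^{-c/4})\PP(G_{\mathcal S}).
$$
On the other hand, $\PP(G_{\mathcal S},\,W(t_0)<-c/2)\le\bar\Phi(c/(2\sqrt{t_*}))\PP(G_{\mathcal S})$, by the Markov property at the first crossing. We take $t_*$ so small that $\bar\Phi(c/(2\sqrt{t_*}))\le(1-e^{-c/4})/4$. Returning from $W$ to $b$, we get
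$$
\PP\bigl(G,\ |b(t_0)|\le c-\lambda\bigr)\gtrsim1\wedge\Gamma(\lambda).
$$

If $\Gamma(c/4)\ge1$, then (\ref{cake}) gives $\Delta(u)\gtrsim1$. Otherwise $\Gamma$ is bounded by a constant, because $\xi\ge c/(2\sqrt t)$ on $\{a\le c/2\}$. In that case $1\wedge\Gamma\asymp\Gamma$, and (\ref{mm}), (\ref{cake}) and (\ref{ig}) give $I(u)\lesssim\Delta(u)$. \qed

\subsection{Proofs of Theorems \ref{fin}, \ref{lp} and \ref{wav}}
\begin{proof}[Proof of Theorem \ref{fin}]
Write $X_i=F^{-1}(U_i)$, where the $U_i$ are uniform and have empirical distribution function $G_n$. Then
$$
T(\hat F_n)=\max_i\max\Bigl\{\frac in-X_{(i)},\,X_{(i)}-\frac{i-1}n\Bigr\}=\|G_n-F^{-1}\| .
$$
So the test statistic equals $\|\sqrt n(G_n-F_0)+u\|$. By the Koml\'os--Major--Tusn\'ady theorem \cite{kmt}, for a suitable $C_0$ and $n\ge2$ there is a coupling with $\PP(\|\sqrt n(G_n-F_0)-b\|>\delta_n)\le1/n$. Hence
$$
p_{c-\delta_n}(u)-1/n\le\beta(K_n,F)\le p_{c+\delta_n}(u)+1/n .
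$$
The same bounds with $u=0$ hold for $1-\alpha(K_n)$.

If $\|u\|\le c-\eta$, the concave function $x\mapsto\log p_x(u)$ lies between $\log p_{\eta/2}(0)$ and $0$ for $x\ge c-\eta/2$. Thus $p_x(u)$ is Lipschitz in $x\ge c-\eta/4$, with a constant depending on $\eta$. This proves the second statement. Applying the Lipschitz bound only to $u=0$, we get for every $F$
\begin{equation}\label{sand}
\Delta_{c+\delta_n}(u)-C\delta_n\le g_n(F)\le\Delta_{c-\delta_n}(u)+C\delta_n .
\end{equation}
The first statement now follows from Theorem \ref{main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lp}]
{\it i.} All norms here are taken on $(e_1,e_2)$. For the lower bound we may assume that $\Delta=\Delta(u)$ is small. Then (\ref{mm}) gives $u=\tilde u$ on $[e_1,e_2]$. Let $\bar u$ and $w$ be constructed from $\tilde u$. By (\ref{env}), (\ref{cut}) and Proposition \ref{low},
$$
\|\bar u\|_{H^{1/4}}^2+\|w\|_1\lesssim\Delta .
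$$
The embedding $H^{1/4}\subset\mathbb L_4$ on an interval \cite{dpv} gives $\|\bar u\|_4^4\lesssim\Delta^2$. Since $\bar u$ and $w$ are bounded and $1/2$-H\"older, $\|\bar u\|_\infty^6\lesssim\|\bar u\|_4^4$ and $\|w\|_\infty^3\lesssim\|w\|_1$. As $|u|\le|\bar u|+w$, we obtain
$$
\|u\|_\infty\lesssim\Delta^{1/3},\qquad\|u\|_4^4\lesssim\Delta^2 .
$$
Hence $\|u\|_p\lesssim\Delta^{1/2}$ for $p\le4$, and $\|u\|_p^p\lesssim\Delta^{(p+2)/3}$ for $4<p<\infty$.

For the upper bound we may assume that $a$ is small. If $p\le4$, take a multiple of a fixed smooth function with support in $(e_1,e_2)$. Then $E_2=E_3=0$ and $E_1\lesssim a^2$. If $p>4$, take a tent of height $h$ and half-width $h^2$, centred at $(e_1+e_2)/2$. Again $E_2=E_3=0$. By (\ref{e1}), $E_1\lesssim h^3$, while $\|u\|_p\asymp h^{1+2/p}$.

{\it ii.} If $|F(x)-x|>a/\sqrt n$, then $|u(t)|\ge a$ at one of the points $t=x\pm a/\sqrt n$. Part {\it i} on a slightly larger interval, together with (\ref{sand}), gives $g_n(F)\ge a^3/C-C\delta_n$ on $\Upsilon_n(e_1,e_2,a)$. Conversely, for small $a$ let $u$ be the tent with $h=2a$. Since $2a\sqrt n>1$, the function $t-u(t)/\sqrt n$ is the quantile function of some $F\in\Upsilon_n(e_1,e_2,a)$. By Theorem \ref{fin}, its gain is $\lesssim a^3+\delta_n$.
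\end{proof}

\begin{proof}[Proof of Theorem \ref{wav}]
The first statement follows from Theorem \ref{fin}. If $h$ exceeds a fixed constant, both sides of the second are of order one, by Theorem \ref{lp}. So let $h$ be small. Then $E_3=0$, and the weights are of order one wherever the integrands of $E_1$ and $E_2$ do not vanish.

Put $\ell=2^{-j}$, and take $j_0$ so that $\ell<\sigma^2$ on $[e_1,e_2]$. The shift $u$ is supported by the intervals $\ell[i,i+1]$, $i\in S$. On each of them it vanishes at the ends, has maximal modulus $h$, and has Lipschitz constant $\lesssim h/\ell$. Pairs of points from the same interval give
$$
E_1\gtrsim|S|\,\ell^{1/2}(h^2\wedge\ell).
$$
This is the required lower bound if $h\le4\sqrt\ell$. If $h>4\sqrt\ell$, then $R_u\ge h/2-h/\sqrt8$ within distance $h^2/16$ of each interval. Hence $E_2\gtrsim h^3\mathcal N(h^2)$.

For the upper bound, note that $R_u\le2h$ and that $R_u$ vanishes at distance more than $4h^2$ from the support of $u$. If $h>\sqrt\ell$, this and (\ref{e1}) give $E_1+E_2\lesssim h^3\mathcal N(h^2)$. If $h\le\sqrt\ell$, the estimate
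$$
\int(u(t+\tau)-u(t))^2dt\lesssim|S|\,\ell h^2\,(1\wedge(\tau/\ell)^2)
$$
gives $E_1\lesssim|S|h^2\ell^{1/2}$. Finally, $R_u=0$ unless $h\gtrsim\sqrt\ell$, and in that case $E_2\lesssim|S|\ell h\lesssim|S|h^2\ell^{1/2}$. Theorem \ref{main} completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{and} T.W. Anderson, ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' {\it Proc. Amer. Math. Soc.}, {\bf 6}, 170--176 (1955).
\bibitem{bor} C. Borell, ``Convex measures on locally convex spaces,'' {\it Ark. Mat.}, {\bf 12}, 239--252 (1974).
\bibitem{cs} J.A. Carrillo and D. Slep\v cev, ``Example of a displacement convex functional of first order,'' {\it Calc. Var. Partial Differential Equations}, {\bf 36}, 547--564 (2009).
\bibitem{cgp} Y. Chen, T.T. Georgiou and M. Pavon, ``On the relation between optimal transport and Schr\"odinger bridges: a stochastic control viewpoint,'' {\it J. Optim. Theory Appl.}, {\bf 169}, 671--691 (2016).
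\bibitem{chib} D.M. Chibisov, ``An investigation of the asymptotic power of tests of fit,'' {\it Theory Probab. Appl.}, {\bf 10}, 421--437 (1965).
\bibitem{dpv} E. Di Nezza, G. Palatucci and E. Valdinoci, ``Hitchhiker's guide to the fractional Sobolev spaces,'' {\it Bull. Sci. Math.}, {\bf 136}, 521--573 (2012).
\bibitem{durb} J. Durbin, {\it Distribution Theory for Tests Based on the Sample Distribution Function}. SIAM, Philadelphia (1973).
\bibitem{erd} P. Erd\H os, ``On the law of the iterated logarithm,'' {\it Ann. of Math.}, {\bf 43}, 419--436 (1942).
\bibitem{er1} M. Ermakov, ``On uniform consistency of nonparametric tests I,'' arXiv:2003.05619 (2020).
\bibitem{er2} M. Ermakov, ``On uniform consistency of nonparametric tests II,'' arXiv:2004.07039 (2020).
\bibitem{fr} A. Friedman, {\it Partial Differential Equations of Parabolic Type}. Prentice-Hall, Englewood Cliffs (1964).
\bibitem{hl} S. Hofmann and J.L. Lewis, ``$L^2$ solvability and representation by caloric layer potentials in time-varying domains,'' {\it Ann. of Math.}, {\bf 144}, 349--420 (1996).
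\bibitem{ing} Yu.I. Ingster, ``On comparison of the minimax properties of Kolmogorov, $\omega^2$ and $\chi^2$-tests,'' {\it Theory Probab. Appl.}, {\bf 32}, 346--350 (1987).
\bibitem{ja95} A. Janssen, ``Principal component decomposition of non-parametric tests,'' {\it Probab. Theory Related Fields}, {\bf 101}, 193--209 (1995).
\bibitem{ja00} A. Janssen, ``Global power functions of goodness of fit tests,'' {\it Ann. Statist.}, {\bf 28}, 239--253 (2000).
\bibitem{kmt} J. Koml\'os, P. Major and G. Tusn\'ady, ``An approximation of partial sums of independent RV's, and the sample DF. I,'' {\it Z. Wahrsch. Verw. Gebiete}, {\bf 32}, 111--131 (1975).
\bibitem{kb} G. Kur and P. Bizeul, ``Minimum norm interpolation via the local theory of Banach spaces: the role of 2-uniform convexity,'' arXiv:2603.28956 (2026).
\bibitem{lrz} M. Lewandowski, M. Ryznar and T. \.Zak, ``Anderson inequality is strict for Gaussian and stable measures,'' {\it Proc. Amer. Math. Soc.}, {\bf 123}, 3875--3880 (1995).
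\bibitem{massey} F.J. Massey, ``A note on the power of a non-parametric test,'' {\it Ann. Math. Statist.}, {\bf 21}, 440--443 (1950).
\bibitem{mc} R.J. McCann, ``A convexity principle for interacting gases,'' {\it Adv. Math.}, {\bf 128}, 153--179 (1997).
\bibitem{ms} H. Milbrodt and H. Strasser, ``On the asymptotic power of the two-sided Kolmogorov--Smirnov test,'' {\it J. Statist. Plann. Inference}, {\bf 26}, 1--23 (1990).
\bibitem{pet} I. Petrowsky, ``Zur ersten Randwertaufgabe der W\"armeleitungsgleichung,'' {\it Compositio Math.}, {\bf 1}, 383--419 (1935).
\end{thebibliography}
\end{document}
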